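# Sweep: Optimal Regret for Multi-tenant Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret of multi-tenant model selection, in which $n$ users with Gaussian priors share one device and accumulate regret while they wait. Li et al. proved a high-probability bound of order $n^{3/2}\sqrt T$ after $T$ rounds, up to logarithms. We give a simple scheduler that meets their bound within a factor of 8 and whose regret, with high probability, also stays bounded as $T\to\infty$.

We then identify the optimum, including its leading constants. As $n$ and $T/n$ grow, the best possible high-probability bound is $(1+o(1))F$, where $F=\Theta(n^2)$ does not depend on $T$. For nonsingular priors, the best possible expected regret is $(1+o(1))(F+\Lambda\log^2T)$, uniformly in $n$, with an explicit $\Lambda=\Theta(n)$. Users may differ in their models, covariances, noise levels, and costs.

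## 1 Introduction

A machine learning service usually has more users than it can serve at once. Li, Zhong, Liu, Wu, and Zhang [1] formalized the resulting allocation problem for their system ease.ml. In each round, the device trains one model for one user. Every user pays for the difference between her best model and the one she last received.

Their main result [1, Theorem 3] states that, with probability $1-\delta$,
$$R_T\le n\sqrt{T\textstyle\sum_i\mathcal I_i(T)},\tag{1}$$
where $\mathcal I_i$ is a weighted information gain. For fixed sets of models, this is $n^{3/2}\sqrt T$ up to logarithms. They leave the optimal bound open.

**Motivating Example.** Give each user two models of independent Gaussian quality. Separating models that differ by $x$ takes about $x^{-2}$ runs, and about a fraction $x$ of the users have a difference below $x$. Most users are therefore easy, and a few are very hard.

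**Failed Attempt 1.** We could finish one user before starting the next. Then the whole queue waits behind each hard user.

**Failed Attempt 2.** We could serve users in round-robin order, each with an optimal single-tenant algorithm. Then every experimental model stays deployed for $n$ rounds. For nonsingular priors, this costs $\Omega(n^2\log^2(T/n))$ in expectation, whichever algorithm picks the models (Corollary 5).

**Challenges.**

**(Waiting)** Hard users need an unbounded amount of service. The harm that this service does to the other users must still be summable over time.

**(Leading Constants)** Early on, device time is scarce. Later, the main expense is the regret of the experiments themselves. An optimal policy must minimize both, and a matching lower bound must show that they add.

**Summary of Technical Contributions.**

**C1. (A Horizon-free Bound)** Our scheduler Sweep brings all users to a common accuracy and then halves that accuracy. With Gaussian Process (GP) estimates, it satisfies (1) up to a factor of 8, together with a bound that is independent of $T$ (Theorem 2).

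**C2. (The Optimal Rate)** With empirical estimates, Sweep has expected regret $O(n^2+n\log^2T)$ (Theorem 3).

**C3. (The Optimal Constants)** Theorem 4, our main result, gives matching upper and lower bounds:
$$(1+o(1))\,F\ \text{ with high probability},\qquad (1+o(1))\,(F+\Lambda\log^2T)\ \text{ in expectation}.$$
The second statement is for nonsingular priors. Its term $\Lambda\log^2T$ is what the users would pay on $n$ private devices. To first order, sharing therefore adds a price $F$ that does not grow with time.

**Limitations and Future Work.** Our constants depend on the priors, and $F$ is given by a variational formula. Section 3.4 discusses both points.

**Overview.** Section 2 develops the single-tenant routine, and Section 3 treats the multi-tenant problem. Section 4 discusses related work, and Section 5 concludes. All proofs are in the appendix.

## 2 Single-tenant Model Selection

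**Problem Formulation.** A user has $K\ge2$ models with qualities $f\sim\mathcal N(0,\Sigma)$, where $\Sigma_{kk}\le1$. Running model $k$ takes time $c_k$ and returns $f(k)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The user *holds* the model whose run started most recently. Initially she holds model 1, which we take to have the largest prior variance. The regret of model $k$ is $\Delta_k=\max f-f(k)$. The *gap* $g$ is the difference between the two largest qualities.

Throughout, every user satisfies
$$K\le K^*,\quad c_*\le c_k\le c^*,\quad \sigma_*\le\sigma\le\sigma^*,\quad \operatorname{Var}(f(a)-f(b))\ge d^2\ \ (a\ne b),$$
for fixed positive parameters. For a fixed prior, the last condition only excludes duplicate models, so $\Sigma$ may be singular. We call the priors *nonsingular* if also $\Sigma\succeq\lambda I$ for a fixed $\lambda>0$. Constants $C$, which may change from line to line, and rates $o(1)$ depend only on these parameters.

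For a nonsingular prior, let $h_a$ be the density at $0$ of $W_a=f(a)-\max_{b\ne a}f(b)$, and set
$$L=\frac{\sigma^2}{2}\sum_a c_ah_a .$$
This is a cost-weighted form of Lai's constant [2]. By continuity and compactness, $1/C\le L\le C$.

### 2.1 Certifying a Model

The following routine uses estimates $\mu(k)$, widths $w(k)$, and parameters $\theta,\varepsilon>0$. It is called once in each *stage* $j$ and keeps its observations between calls.

> **Algorithm 1: Certify**
> 1. Let $a$ maximize $\mu(k)+(1+\theta)w(k)$, with ties going to the lowest index.
> 2. If $\mu(b)+w(b)>\mu(a)-w(a)+\varepsilon$ for some $b\ne a$, run $a$, update $\mu$ and $w$, and return to step 1. This is an *exploring run*.
> 3. Otherwise stop. If the user does not hold $a$, first run $a$ once and discard the observation. This is a *parking run*.

We use two versions.

**GP version.** Fix $\delta\in(0,1)$, and let $\beta_m=2\log(\pi^2nK^*m^2/(6\delta))$, where $n$ is the number of users. After $m$ exploring runs, let $\mu$ and $v_m$ be the posterior mean and variance. Stage $j$ uses
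$$w(k)=\sqrt{\beta_{m+1}v_m(k)},\qquad\theta=2,\qquad\varepsilon_j=2^{1-j}\sqrt{\beta_1}.$$

**Empirical version.** The first call begins with one exploring run of each model. Afterwards, $\mu(k)$ is the mean of the $N_k$ observations of model $k$, and $w(k)=w_j(N_k)$. Stage $j$ uses
$$\theta_j=\frac1j,\qquad\varepsilon_j=2^{-j},\qquad H_j=j^44^j,\qquad w_j(N)=\sigma\sqrt{\frac{2(1+\theta_j)}{N}\log_+\frac{H_j}{N}},$$
where $\log_+=\max(\log,0)$.

### 2.2 Theoretical Analysis

Suppose that the calls $j=s,s+1,\dots$ are made, for some $s\ge1$. Let $q_j$ be the number of runs in call $j$, and let $r_j$ be the regret of the model held afterwards. Let $X_J$ be the sum of $c_a\Delta_a$ over the exploring runs in calls up to $J$.

**Theorem 1.** *For the empirical version, uniformly in $s$,*
$$\mathbb Er_j\le C4^{-j},\qquad \mathbb P(r_j>0)\le C2^{-j},\qquad \mathbb Eq_j\le Cj^32^j,\qquad \mathbb EX_J\le CJ^2 .$$
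*If the prior is nonsingular, then $\mathbb EX_J\le(L+o(1))(J\log4)^2$ as $J\to\infty$.*

The products $\mathbb Er_j\cdot\mathbb Eq_j$ are summable. This is what will bound the total harm that one user does to another.

## 3 Multi-tenant Model Selection

### 3.1 Problem Formulation

There are $n$ independent users, indexed by $i$. In round $t$, a policy picks a user $I_t$ and runs one of her models $a_t$. Let $b^i_t$ be the model that user $i$ holds in that round. The regret of [1] is
$$R_T=\sum_{t=1}^T c^{I_t}_{a_t}\sum_{i=1}^n\Delta^i_{b^i_t}.$$
We charge every run, whereas the algorithm of [1] starts with one uncharged run per user. We write $R_T^*=\inf\mathbb ER_T$, where policies may randomize and may know $T$. We also set $\Lambda=\sum_iL_i$.

### 3.2 The Sweep Scheduler

**Intuition.** An experiment should be finished, and a good model restored, before the device moves on. A user who already meets the current accuracy should be skipped.

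An *idle round* reruns a model that some user already holds and discards the observation.

> **Algorithm 2: Sweep.** For stages $j=1,2,\dots$:
> 1. For $i=1,\dots,n$, call Certify for user $i$.
> 2. In the empirical version, idle for $4^j$ rounds.

The GP version idles only when all remaining stages would be empty, and then it idles forever. Neither version uses $T$.

**Theoretical Analysis.** For the GP version, define
$$\mathcal I_i(T)=\frac{4(c^*)^2\beta_T}{\log(1+(\sigma^*)^{-2})}\sum\log(1+v/\sigma_i^2).$$
The sum is over user $i$'s exploring runs in the first $T$ rounds, and $v$ is the posterior variance of the chosen model just before the run. This is the quantity in (1), evaluated along our runs.

Let $G(m)=\beta_m\max\sum_{l=1}^m v^i_{l-1}(a_l)$, maximized over users and sequences of models. For $v\le1$, concavity gives
$$v\le\log(1+v/\sigma^2)/\log(1+\sigma^{-2}).\tag{2}$$
The numerators in (2) sum to $\log\det(I+\sigma^{-2}[\Sigma_{a_la_{l'}}]_{l,l'\le m})$ [3, Lemma 5.3]. Hence, for fixed noise levels and covariances of rank at most $p$, we have $G(m)=O(p\beta_m\log(2m))$.

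**Theorem 2.** *For GP Sweep, with probability at least $1-\delta$, both of the following hold for all $T$:*

(a) $R_T\le8n\sqrt{T\sum_i\mathcal I_i(T)}$;

(b) $R_T\le1300\,c^*G(T)\big(\sum_ig_i^{-1/2}\big)^2$.

*Moreover, let $\kappa=8\sqrt{\log K^*}/d^2$, and let $m_0$ be the largest $m$ with $m\le256(n\kappa/\delta)^2G(m)$. With probability at least $1-2\delta$,*

(c) $\displaystyle\sup_TR_T\le1300\,c^*\kappa\,G(m_0)\Big(8n^2+\frac{4n}\delta\log\frac{6n}\delta\Big).$

For fixed $\delta$ and fixed parameters, (c) is $O(n^2\log^2(2n))$ at every horizon. Like (1), it depends on the number of models only through a logarithm and the information gain.

**Theorem 3.** *Empirical Sweep satisfies $\mathbb ER_T\le C(n^2+n\log^2T)$ for all $n$ and $T$.*

### 3.3 A Two-phase Approach

To find the constant in front of $n^2$, we require the capacity of the device to be respected only in expectation.

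A *plan* for a user has two parts. The first is a randomized rule that chooses her successive models from her own observations. The second is a nondecreasing, right-continuous family of stopping times $\tau(t)$, $t\ge0$, which gives the number of runs she has received by time $t$.

Let $u(m)$ be the total cost of her first $m$ runs, and let $r(m)$ be the regret of the model she then holds. Define
$$F=\inf\Big\{\int_0^\infty\sum_i\mathbb E\,r^i(\tau^i(t))\,dt\ :\ \sum_i\mathbb E\,u^i(\tau^i(t))\le t\ \text{ for all }t\Big\}.\tag{3}$$
Each expectation involves only one user.

> **Algorithm 3: Plan-Sweep.** Set $s=\max(1,\lfloor\frac1{10}\log_4n\rfloor)$ and $S=4^s$.
> 1. Take nearly optimal plans for (3), cut into $S^2$ slots as in Lemma 9(ii), with independent randomization. In each slot, advance the users one after another.
> 2. Run empirical Sweep on fresh observations, starting at stage $s$.
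>
> For $n\ge2$, the *frozen* variant idles forever after stage $\lceil2\log_2n\rceil$.

**Theoretical Analysis.** The following is our main result.

**Theorem 4.**

(a) *We have $n^2/C\le F\le Cn^2$. For users with identical parameters, $F=An^2$, where $A$ is the value of (3) for one user.*

(b) *Fix $\eta>0$ and let $n\to\infty$. Frozen Plan-Sweep satisfies*
$$\mathbb P\big(\sup\nolimits_TR_T\le(1+\eta)F\big)\to1 .$$
*Conversely, there is a constant $C_\eta$ such that, uniformly over all policies and all $T\ge C_\eta n$,*
$$\mathbb P\big(R_T\ge(1-\eta)F\big)\to1 .$$

(c) *Let the priors be nonsingular. As $T/n\to\infty$, uniformly in $n\ge1$,*
$$R_T^*=(1+o(1))\,(F+\Lambda\log^2T),$$
*and Plan-Sweep attains this value. Moreover, $R_T^*=\Theta(n^2+n\log^2T)$ for all $T\ge n$.*

Part (b) settles the problem in the form studied in [1]. For each fixed $\delta\in(0,1)$, as $n\to\infty$ and $T/n\to\infty$, the smallest regret that can be guaranteed with probability $1-\delta$ is $(1+o(1))F$.

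**Corollary 5.** *Let the priors be nonsingular and $T\ge Cn$. Every policy that serves users in round-robin order has $\mathbb ER_T\ge n^2\log^2(T/n)/C$.*

Round robin therefore loses a factor of order at least $\min\{n,\log^2(T/n)\}$.

### 3.4 Discussion on Limitations

We have no closed form for $F$, and we do not claim that the first phase of Plan-Sweep can be computed efficiently. Sweep itself is explicit and already attains the optimal order in Theorem 4(c).

Our constants deteriorate as $d\to0$. For priors that degenerate as $T$ grows, we may obtain nothing beyond Theorem 2(a). For singular priors, Theorems 2, 3, and 4(a,b) apply, but we do not determine the optimal expected regret.

Li et al. also define a smaller regret based on the best model so far. Our upper bounds carry over to it, but our lower bounds concern $R_T$ only.

## 4 Related Work

**Multi-tenant Model Selection.** The model and the bound (1) are from [1], which builds on GP-UCB [3]. Yu et al. [4] study several devices with noise-free observations and the best-so-far regret. Their bound does not cover noisy observations. We know of no earlier bound for the noisy problem that matches a lower bound in both $n$ and $T$.

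**Single-tenant Bayes Regret.** Lai [2] found the $\log^2T$ law and its constant, under regularity conditions on the prior. We claim no novelty for that law, which is the case $n=1$ of Theorem 4(c). Atsidakou et al. [5] give finite-time logarithmic bounds. Abbasi-Yadkori et al. [6] show that regret can be bounded at a fixed confidence level. By Corollary 5, no single-tenant algorithm reaches the optimal expected regret when combined with round robin.

**Best-arm Identification.** Certify combines known ideas: the stopping test of LUCB [7], an inflated index as in lil'UCB [8], and widths of the type used in [2] and in MOSS [9]. Jang et al. [10] and Russo and Pacchiano [11] show that a Bayesian error probability $\varepsilon$ costs about $1/\varepsilon$ samples on average for regular priors. Theorem 1 obtains this trade-off, up to logarithms, together with Lai's constant. Anti-concentration bounds related to Lemma 6 appear in [12].

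**Scheduling and Relaxations.** Relaxing a capacity constraint to its mean is due to Whittle [13]. Guha and Munagala [14] project a global policy onto single-arm policies, as we do in Lemma 9. Hu and Frazier [15] prove asymptotic tightness of such a relaxation at a fixed horizon. In our problem the relaxation alone misses the term $\Lambda\log^2T$. Cohen and Zhao [16] schedule sequential tests with waiting costs, in the limit of vanishing error probabilities.

## 5 Conclusion

For fixed Gaussian priors on finitely many models, the $\sqrt T$ growth in the multi-tenant bound can be removed. The optimal high-probability regret is asymptotically $F=\Theta(n^2)$. For nonsingular priors, the optimal expected regret is asymptotically this same amount plus the regret that the users would incur on private devices.

## Appendix: Proofs

Write $D=\max_k\Delta_k$, so that $\mathbb ED^2\le C$. We also use the standard bounds $d/\sqrt{2\pi}\le\mathbb E\max f\le\sqrt{2\log K}$.

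**Lemma 6.** *We have $\mathbb P(g\le x)\le\kappa x$. On $(0,\infty)$, each $\Delta_a$ has a density $p_a\le C$. If the prior is nonsingular, the conditional density $\phi(\cdot\mid f_{-a})$ of $W_a$ given the other qualities is $C$-Lipschitz, and $p_a(x)\le h_a+Cx$.*

*Proof.* Let $f'$ be an independent copy of $f$, and let $a,b$ be the best and second-best models under $f$. For $y>0$,
$$\max(f+yf')\ge f(a)+yf'(a)+\big(y(f'(b)-f'(a))-g\big)^+ .$$
The left side has mean $\sqrt{1+y^2}\,\mathbb E\max f$. So, for an independent standard normal $\zeta$,
$$\mathbb E(yd\zeta-g)^+\le\tfrac12y^2\sqrt{2\log K}.$$
Take $y=2x/d$. The left side is at least $x\,\mathbb P(g\le x)\,\mathbb E(2\zeta-1)^+$, and $\mathbb E(2\zeta-1)^+>0.39$. This proves the first claim.

A positive $\Delta_a$ equals one of the variables $f(b)-f(a)$, each of which has density at most $1/d$. This proves the second claim.

In the nonsingular case, $W_a$ is conditionally Gaussian with variance at least $\lambda$, and $p_a(x)=\mathbb E\phi(-x\mid f_{-a})$. ∎

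**Lemma 7.** *Suppose that $|f(k)-\mu(k)|\le w(k)+z$ for all $k$ at some iteration of Certify, where $z\ge0$. Let $a$ be the selected model.*

(i) *We have $\Delta_a\le(2+\theta)w(a)+2z$.*

(ii) *If the call stops, then $\Delta_a\le\varepsilon+2z$.*

(iii) *If it explores, then $w(a)>\varepsilon/(2+\theta)$ and $g\le(2+\theta)^2w(a)/\theta+2z$.*

*Proof.* Put $\ell=\mu(a)-w(a)$. By the choice of $a$, every $b$ satisfies
$$\mu(b)+(1+\theta)w(b)\le\ell+(2+\theta)w(a).\tag{4}$$
Hence $\max f\le\ell+(2+\theta)w(a)+z$. Since $f(a)\ge\ell-z$, this gives (i).

If the call stops, then $f(b)\le\ell+\varepsilon+z$ for all $b\ne a$, which gives (ii).

Otherwise, some $b\ne a$ has $\mu(b)+w(b)>\ell+\varepsilon$. Then (4) yields $\varepsilon+\theta w(b)<(2+\theta)w(a)$. Also $f(b)>\ell-2w(b)-z$, so
$$\Delta_b\le(2+\theta)w(a)+2w(b)+2z\le(2+\theta)^2w(a)/\theta+2z.$$
Finally, $g\le\max(\Delta_a,\Delta_b)$. ∎

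For the empirical version, generate the noise of each model's exploring runs in advance. Let $\xi_k(N)$ be the mean of the first $N$ noise terms of model $k$, and put
$$Z_j=\max_k\sup_{N\ge1}\big(|\xi_k(N)|-w_j(N)\big)^+.$$
This variable is independent of $f$. Lemma 7 applies throughout call $j$ with $z=Z_j$.

**Lemma 8.** *For $x>0$, we have $\mathbb P(Z_j\ge x)\le Cj^{-3}4^{-j}x^{-2}$.*

*Proof.* Drop the index $j$ and let $y_l=(1+\theta)^l$. For $y_l\le N<y_{l+1}$,
$$N(w(N)+x)\ge\sigma\sqrt{2y_{l+1}\log_+(H/y_{l+1})}+y_lx .$$
The Gaussian maximal inequality states that $\mathbb P(\max_{N\le y}|N\xi_k(N)|\ge b)\le2e^{-b^2/(2\sigma^2y)}$. Since $\theta\le1$, block $l$ of model $k$ contributes probability at most $(4y_l/H)e^{-y_lx^2/(4\sigma^2)}$.

Now $y_l\le(2/\theta)(y_l-y_{l-1})$. Summing over $k$ and $l\ge0$ therefore gives at most
$$\frac{8K}{\theta H}\int_0^\infty e^{-yx^2/(4\sigma^2)}dy=\frac{32K\sigma^2}{\theta Hx^2}.\qquad∎$$

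### Proof of Theorem 1

*The held model.* By Lemma 7(ii), call $j$ can end with model $a$ only if $\Delta_a\le2\varepsilon_j$ or $Z_j\ge\Delta_a/4$. Lemmas 6 and 8 give
$$\mathbb Er_j\le\sum_a\Big(C\varepsilon_j^2+Cj^{-3}4^{-j}\,\mathbb E[\Delta_a^{-1};\Delta_a>2\varepsilon_j]\Big)\le C4^{-j},$$
because the last expectation is at most $Cj$.

Put $\bar g=\max(g,\varepsilon_j)$. Then
$$\mathbb E\bar g^{-2}=\int_{\varepsilon_j}^\infty2x^{-3}\,\mathbb P(g\le x)\,dx\le2\kappa2^j.$$
The event $r_j>0$ requires $g\le2\varepsilon_j$ or $Z_j\ge g/4$. Hence $\mathbb P(r_j>0\mid f)\le C4^{-j}\bar g^{-2}$, and so $\mathbb P(r_j>0)\le C2^{-j}$.

*The number of runs.* By Lemma 7(iii), a model with $N\ge1$ observations is explored in call $j$ only if $w_j(N)>\varepsilon_j/3$. Thus, always,
$$N_k\le Cj4^j\quad\text{at the end of call }j.\tag{5}$$
If $Z_j\le g/4$, the same lemma requires $w_j(N)\ge\bar g/(18j)$, and so $N\le Cj^3\bar g^{-2}$. Given $f$, the opposite event has probability at most $C4^{-j}\bar g^{-2}$, and there we use (5). Therefore $\mathbb E[q_j\mid f]\le C+Cj^3\bar g^{-2}$, which gives $\mathbb Eq_j\le Cj^32^j$.

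*The exploration regret.* Fix $\eta\in(0,1/4)$ and a suboptimal model $a$. If call $j$ explores $a$ at count $N\ge1$, then the index of $a$ is at least $\max f-Z_j$. So one of the following holds:
$$Z_j>\eta\Delta_a,\qquad\xi_a(N)>\eta\Delta_a,\qquad(1+\theta_j)w_j(N)\ge(1-2\eta)\Delta_a .$$
We count the runs of each kind, given $f$.

- By (5) and Lemma 8, the first kind has expected count at most $\sum_jCj^{-2}(\eta\Delta_a)^{-2}$.
- The second kind has expected count at most $\sum_Ne^{-N\eta^2\Delta_a^2/(2\sigma^2)}\le2\sigma^2(\eta\Delta_a)^{-2}$.
- For the third kind, calls $j\le1/\eta$ contribute at most $C_\eta$ by (5). In later calls, $N\le2\sigma^2\alpha\Delta_a^{-2}\log_+(H_J/N)$, where $\alpha=(1+\eta)^3/(1-2\eta)^2$. If $N\ge\Delta_a^{-2}$, the logarithm is at most $\log_+(H_J\Delta_a^2)$.

At the end of call $J$ we thus have
$$\mathbb E[N_a\mid f]\le C_\eta(1+\Delta_a^{-2})+2\sigma^2\alpha\Delta_a^{-2}\log_+(H_J\Delta_a^2).$$
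On $\{\Delta_a\le H_J^{-1/2}\}$ we use (5) instead, and this region contributes at most $C$ to $\mathbb E[\Delta_aN_a]$. The region $\{\Delta_a>1\}$ contributes at most $C_\eta\log H_J$. Hence
$$\mathbb E[\Delta_aN_a]\le C_\eta\log H_J+2\sigma^2\alpha\int_{H_J^{-1/2}}^1\frac{\log(H_Jx^2)}x\,p_a(x)\,dx .$$
Without the factor $p_a$, the integral equals $\frac14\log^2H_J$. The bound $p_a\le C$ gives $\mathbb EX_J\le CJ^2$. The bound $p_a(x)\le h_a+Cx$ gives $\mathbb EX_J\le\alpha L\log^2H_J+C_\eta\log H_J$. Since $\log H_J\sim J\log4$ and $\eta$ is arbitrary, the proof is complete. ∎

### Proof of Theorem 2

Given a user's first $m$ retained observations, $f(k)$ is Gaussian with mean $\mu(k)$ and variance $v_m(k)$. So $|f(k)-\mu(k)|>w(k)$ has probability at most $e^{-\beta_{m+1}/2}$. A union bound over users, models, and $m$ shows that, with probability at least $1-\delta$, Lemma 7 always applies with $z=0$. We work on this event.

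Two facts hold in stage $j$.

- An exploring run of user $i$ with width $w$ has $\Delta^i_a\le4w$, $w>\varepsilon_j/4$, and $w\ge g_i/8$.
- A user who is not in an exploring run has regret at most $\varepsilon_{j-1}=2\varepsilon_j$. Her regret is therefore zero unless $g_i\le2\varepsilon_j$. For $j=1$, this uses $|f^i(k)|\le\sqrt{\beta_1}$.

A user's first $m$ exploring runs satisfy $\sum w^2\le G(m)=o(m)$, so every call terminates. If the scheduler idles forever, the second fact holds for all $j$, and idling is free.

(a) An exploring round of width $w$ contributes at most $8c^*nw$. A call without exploring runs selects the model that the user already holds. So each parking round directly follows an exploring round of the same call, and it obeys the same bound. Thus $R_T\le16c^*n\sum w$, summed over exploring rounds up to $T$. Cauchy–Schwarz and (2) give (a).

(b) Write $G=G(T)$. By the first fact, the regret of user $i$ during her own exploring runs is at most $4c^*\sum w\le32c^*G/g_i$. Within the first $T$ rounds, the number of runs of user $i'$ in stage $j$, parking included, is at most
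$$128G/\max(\varepsilon_j,g_{i'})^2\le128\,G\,\varepsilon_j^{-3/2}g_{i'}^{-1/2}.$$
By the second fact, all remaining regret is at most
$$256\,c^*G\sum_{i,i'}g_{i'}^{-1/2}\sum_{j:\ \varepsilon_j\ge g_i/2}\varepsilon_j^{-1/2}.$$
The inner geometric sum is at most $\sqrt{2/g_i}\,/(1-2^{-1/2})\le4.83\,g_i^{-1/2}$. Since $256\cdot4.83+32<1300$, this proves (b).

(c) Let $Y_i=(\kappa g_i)^{-1/2}$ and $y_0=\sqrt{2n/\delta}$. Lemma 6 gives $\mathbb P(Y_i\ge y)\le y^{-2}$, so $\max_iY_i\le y_0$ with probability at least $1-\delta/2$.

The independent variables $\min(Y_i,y_0)$ have means at most $2$ and second moments at most $1+\log y_0^2\le\log(6n/\delta)$. By Chebyshev's inequality, outside a further event of probability $\delta/2$,
$$\Big(\sum_iY_i\Big)^2\le8n^2+\frac{4n}\delta\log\frac{6n}\delta .$$
Moreover, $1/g_i\le2n\kappa/\delta$. Any number $m$ of exploring runs that user $i$ reaches satisfies $m\le64G(m)/g_i^2$, so $m\le m_0$. The proof of (b) therefore applies with $G=G(m_0)$. ∎

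### Proof of Theorem 3

We prove a more general bound for later use. Start at stage $s$, with each user holding a model that depends only on her own randomness. Let $r^i_{s-1}$ be its regret, and let $\rho=\sum_i\mathbb Er^i_{s-1}$.

While another user is served in stage $j$, user $i$ has regret $r^i_{j-1}$ or $r^i_j$. During her parking run and the idle rounds, she has regret $r^i_j$. So the regret of stages $s,\dots,J$ is at most
$$\sum_iX^i_J+c^*\sum_{j=s}^J\Big[\sum_{i\ne i'}(r^i_{j-1}+r^i_j)\,q^{i'}_j+(4^j+1)\sum_ir^i_j\Big].$$
A user's calls depend only on her own randomness, so the products for $i\ne i'$ factor in expectation. Put $\omega_s=s^32^{-s}$, and note that $\sum_{j\ge s}j^32^{-j}\le C\omega_s$. By Theorem 1, the expectation is at most
$$\sum_i\mathbb EX^i_J+CnJ+C\rho\,ns^32^s+C\omega_sn^2.\tag{6}$$
Stage $J$ contains at least $4^J$ rounds, so $J=\max(s,\lceil\log_4T\rceil)$ covers the first $T$ rounds. Taking $s=1$ and $\rho\le Cn$ proves the theorem. ∎

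### Proof of Theorem 4

For an integer $s\ge1$, let $S=4^s$ and $T_0=\lceil Sn/c_*\rceil$. Let $F_S\le F$ be the value of (3) with the integral restricted to $[0,Sn]$.

**Lemma 9.**

(i) *We have $n^2/C\le F\le Cn^2$.*

(ii) *There are plans and stopping times $0=\tau^i_0\le\dots\le\tau^i_{S^2}\le S^4$ such that each $\rho^i_l=\mathbb Er^i(\tau^i_l)$ is nonincreasing in $l$. The totals $\rho_l=\sum_i\rho^i_l$ and $U_l=\sum_i\mathbb Eu^i(\tau^i_l)$ satisfy*
$$U_l\le\frac{ln}S,\qquad\frac nS\sum_{l=0}^{S^2}\rho_l\le F_S+C\omega_sn^2,\qquad\rho_{S^2}\le\frac{Cn}S .$$

(iii) *Every policy has $\mathbb ER_{T_0}\ge F-C\omega_sn^2-Cn$.*

*Proof.* We first describe a continuation. Suppose that feasible plans are given up to time $t_0$, when their total expected regret is $\rho$. Append the empirical calls $j=s,s+1,\dots$ on fresh observations. Let each $\tau^i$ jump to the end of call $j$ at time $t_0+Cn\sum_{l=s}^jl^32^l$. By Theorem 1, this is feasible, and the integral over $[t_0,\infty)$ is at most
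$$C\rho\,ns^32^s+C\omega_sn^2.\tag{7}$$

(i) For the upper bound, use (7) with $t_0=0$ and $s=1$. For the lower bound, feasibility gives $\sum_i\mathbb P(\tau^i(t)=0)\ge n/2$ whenever $t\le c_*n/2$. The event $\tau^i(t)=0$ is independent of $f^i$. So the integrand of (3) is at least $nd/(2\sqrt{2\pi})$ on this interval.

(ii) Take feasible plans within $n^2/S$ of $F_S$, and cap every stopping time at $S^4$. For $t\le Sn$, Markov's inequality gives $\sum_i\mathbb P(\tau^i(t)>S^4)\le CnS^{-3}$. By Cauchy–Schwarz, the cap raises the integrand by at most
$$\sum_i\mathbb E[D^i;\tau^i(t)>S^4]\le CnS^{-3/2}.$$
It therefore raises the integral by at most $Cn^2S^{-1/2}\le C\omega_sn^2$.

For $l=1,\dots,S^2$, choose a time in $[(l-1)n/S,\,ln/S]$ at which the integrand is at most its average over that interval. Let $\tilde\tau^i_l$ be the capped stopping time there, and put $\tilde\tau^i_0=0$.

Now set $\tau^i_l=\tilde\tau^i_{l'}$, where $l'\le l$ is the first index that minimizes $\mathbb Er^i(\tilde\tau^i_{l'})$. This index is deterministic and nondecreasing in $l$. The replacement makes $\rho^i_l$ nonincreasing, and it increases neither expected cost nor expected regret. Since $\rho_0\le Cn$, the first two bounds follow. The third follows from the second, monotonicity, and (i).

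(iii) Use $\tau^i_l$ from time $ln/S$ on, and apply the continuation at $t_0=Sn$. By (ii) and (7),
$$F\le F_S+C\omega_sn^2.$$

Now take any policy. From the viewpoint of user $i$, the policy's randomness and the other users' qualities and noise form an independent random seed. Let $\tau^i(t)$ count her runs that have started by time $t-c^*$.

The seed and her first $m$ observations determine whether and when her next run starts, and which model it uses. So this defines a plan. The plans are feasible, because all counted runs finish by time $t$. The first $T_0$ rounds last at least $Sn$ time units, and hence $F_S\le Cn+\mathbb ER_{T_0}$. ∎

**Part (a).** The order of $F$ is Lemma 9(i). Suppose that the users are identical. Giving each of them a one-user plan slowed to $\tau(t/n)$ shows that $F\le An^2$. Conversely, choosing $i$ uniformly and following $\tau^i(nt)$ gives a feasible one-user plan, so $A\le F/n^2$.

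**Upper bounds in (b) and (c).** In slot $l$ of the first phase, user $i$ advances from $\tau^i_{l-1}$ to $\tau^i_l$. Let $Y_{ii'}$ be the regret of user $i$ while user $i'\ne i$ is served in this phase. Independence, monotonicity of $\rho^i_l$, and summation by parts give
$$\mathbb E\sum_{i\ne i'}Y_{ii'}\le\sum_{l=1}^{S^2}\rho_{l-1}(U_l-U_{l-1})\le\frac nS\sum_{l=1}^{S^2}\rho_{l-1}\le F+C\omega_sn^2 .$$
The regret of users during their own runs has mean at most $CnS^4\le Cn^{1.4}$.

For the second phase, apply (6) with $\rho\le Cn/S$. For nonsingular priors, $T\ge n$, and $T\to\infty$, we obtain
$$\mathbb ER_T\le F+(1+o(1))\Lambda\log^2T+C(\omega_s+n^{-0.6})n^2 .$$
If $n\le\log T$, the last term is $O(n\log T)$. Otherwise $n$ and $s$ tend to infinity, and it is $o(n^2)$. This proves the upper bound in (c), uniformly in $n$.

For (b), note that $0\le Y_{ii'}\le c^*S^4D^i$, and that terms with disjoint index pairs are independent. Hence
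$$\operatorname{Var}\sum_{i\ne i'}Y_{ii'}\le Cn^3S^8\le Cn^{3.8}.$$
By (6), all other regret through stage $J=\lceil2\log_2n\rceil$ has mean $o(n^2)$. Chebyshev's and Markov's inequalities therefore bound the total by $(1+\eta)F$ with probability tending to one.

By Theorem 1, all users hold optimal models after stage $J$, except with probability $Cn2^{-J}\le C/n$. No regret accrues afterwards.

**Lower bound in (b).** Fix $s$, depending only on $\eta$ and the parameters, so that Lemma 9(iii) gives $R^*_{T_0}\ge(1-\eta/2)F$ for large $n$. Then $T_0\le C_\eta n$.

Let $\mathcal H_t$ be the history after round $t$. Let $V_t$ be the minimum of $\mathbb E[R_{T_0}\mid\mathcal H_t]$ over all continuations, defined by backward induction. Under any policy, put
$$M_t=V_t-\mathbb E[V_t\mid\mathcal H_{t-1},I_t,a_t].$$
These are martingale differences. The subtracted term is at least $V_{t-1}$, so
$$\mathbb E[R_{T_0}\mid\mathcal H_{T_0}]=V_{T_0}\ge R^*_{T_0}+\sum_{t\le T_0}M_t .$$

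Define $V^{-i}_t$ in the same way, with user $i$'s regret omitted from the objective. By independence and backward induction, it does not depend on the values observed for user $i$. Also,
$$0\le V_t-V_t^{-i}\le c^*T_0\,\mathbb E[D^i\mid\mathcal H_t].$$
In particular, $V_t^{-I_t}$ is known before the observation of round $t$. Hence
$$\mathbb EM_t^2\le\mathbb E(V_t-V_t^{-I_t})^2\le(c^*T_0)^2\,\mathbb E\max_i(D^i)^2\le CT_0^2\log(2n).$$

Given $\mathcal H_{T_0}$, the vectors $f^i$ are independent, so $\mathbb E(R_{T_0}-V_{T_0})^2\le CnT_0^2$. Both $\sum_tM_t$ and $R_{T_0}-V_{T_0}$ thus have second moment $O(n^3\log n)=o(F^2)$. Chebyshev's inequality gives $\mathbb P(R_{T_0}\ge(1-\eta)F)\to1$. The claim follows because $R_T$ is nondecreasing in $T$.

**Lower bound in (c).** Fix $\eta\in(0,1/8)$. Choose $s$ so that Lemma 9(iii) gives
$$\mathbb ER_{T_0}\ge F-\eta n^2-Cn.\tag{8}$$
For large $T/n$ we have $T\ge T_0$. If $n\ge\log^3T$, then $\Lambda\log^2T=o(F)$, and (8) suffices. So assume that $n<\log^3T$, which implies $T_0T^{-\eta}\to0$.

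Fix a user $i$, a model $a$, her other qualities $f_{-a}$, and $x\in[T^{-1/2+\eta},T^{-\eta}]$. Let $P_-$ and $P_+$ be the laws of the first $T$ rounds given $W_a=-x$ and $W_a=\eta x$, respectively. Let $R^i_T$ be her share of the regret, with means $R_-$ and $R_+$ under these laws. Let $N_a$ count all her runs of $a$.

We use two standard facts [17, Lemma 15.1 and Theorem 14.2]. For every event $B$,
$$\mathrm{KL}(P_-,P_+)=\frac{(1+\eta)^2x^2}{2\sigma_i^2}\,\mathbb E_-N_a,\qquad P_-(B)+P_+(B^c)\ge\tfrac12e^{-\mathrm{KL}(P_-,P_+)} .$$
Let $B$ be the event that she holds $a$ in more than $T/2$ rounds. If $\mathrm{KL}\le(1-\eta)\log(Tx^2)$, then
$$R_-+R_+\ge\frac{c_*\eta xT}{4}(Tx^2)^{\eta-1}\ge\frac{c_*\eta}{4x}\,T^{2\eta^2}.$$
Otherwise the identity for $\mathrm{KL}$ bounds $\mathbb E_-N_a$ from below. For large $T$, both cases imply
$$c_ax\,\mathbb E_-N_a+\eta^2(R_-+R_+)\ge\frac{2c_a\sigma_i^2(1-\eta)}{(1+\eta)^2}\cdot\frac{\log(Tx^2)}x.\tag{9}$$

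By Lemma 6, the weight $\psi=(\phi(0\mid f_{-a})-CT^{-\eta})^+$ is at most both $\phi(-x\mid f_{-a})$ and $\phi(\eta x\mid f_{-a})$. Its mean is at least $h_a-CT^{-\eta}$.

Multiply (9) by $\psi$, integrate over $x$, and average over $f_{-a}$. The terms with $R_-$ and $R_+$ contribute at most $\eta^2\mathbb ER^i_T$ and $\eta\mathbb ER^i_T$. On the right,
$$\int_{T^{-1/2+\eta}}^{T^{-\eta}}\frac{\log(Tx^2)}x\,dx=\frac{1-4\eta}4\log^2T .$$
Summing over $a$ gives, for large $T$,
$$\sum_a\mathbb E[c_a\Delta_aN_a;\ \Delta_a\le T^{-\eta}]+2K^*\eta\,\mathbb ER^i_T\ge(L_i-C\eta)\log^2T .$$
The first sum is at most $\mathbb E[R^i_T-R^i_{T_0}]+c^*T_0T^{-\eta}$. Summing over users and adding (8), we get
$$(1+2K^*\eta)\,\mathbb ER_T\ge F+\Lambda\log^2T-C\eta\,(n^2+n\log^2T).$$
Since $F\ge n^2/C$, $\Lambda\ge n/C$, and $\eta$ is arbitrary, the asymptotic formula follows.

It remains to check the order of $R_T^*$ when $T\ge n$ and $T/n$ is bounded. In that range, $n\log^2T=O(n^2)$. In round $t\le n$, at least $n-t+1$ users have no earlier observation. Each of them has expected regret at least $d/\sqrt{2\pi}$, whichever model she holds. Hence $R_T^*\ge n^2/C$, and Theorem 3 gives the matching upper bound. ∎

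### Proof of Corollary 5

Let $m=\lfloor T/n\rfloor-1$. Under round robin, each of a user's first $m$ models is held for $n$ rounds. With the other users treated as a random seed, her choices form a single-tenant policy. Theorem 4(c) for one user shows that the expected regrets of these $m$ models sum to at least $\log^2m/C$ when $m$ is large. Multiplying by $c_*n$ and summing over the $n$ users proves the claim. ∎
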